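\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{\bf Approximate Equilibrium in Simple Coalitional Congestion Games: The Fourth-Root Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a simple coalitional congestion game every individual uses one resource from a common set, and every coalition minimizes the total cost of its members. A pure Nash equilibrium exists when coalitions have at most two members, but need not exist otherwise. We determine asymptotically how far from equilibrium such games can be. For arbitrary nonnegative nondecreasing costs and coalitions of size at most $s$, the least $\alpha$ for which an $\alpha$-approximate pure equilibrium always exists is $(1+o(1))(s/4)^{1/4}$ as $s\to\infty$. In games that are not simple the corresponding factor is exactly $s$. We also show that a simple game with $m$ coalitions has an $O(m^3)$-approximate pure equilibrium, however large the coalitions are.
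\end{abstract}

\section{Introduction}

In Rosenthal's congestion games \cite{Ros} individuals choose resources, and the price of a resource rises with the number of its users. The model assumes that each individual decides for itself. Often, however, one decision maker controls many individuals.

Think of jobs that are sent to a common pool of servers. Some jobs belong to private users. Others belong to a firm, which cares about the total delay of its jobs. The firm may deliberately overload one server in order to speed up its jobs on all the others, and private users will then move into the room that it has made. Coalitional Congestion Games (CCG), studied by Fotakis et al.\ \cite{FKS} and Hayrapetyan et al.\ \cite{HTW}, describe such situations. The individuals are partitioned into coalitions, and each coalition acts as one player. The game is \emph{simple} if each individual uses a single resource and all resources are open to everyone.

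Coalitions can destroy the existence of a pure Nash equilibrium. Kuniavsky and Smorodinsky \cite{KS} proved that in simple games an equilibrium survives when coalitions have at most two members, and that one coalition of three can eliminate it. This leaves open how much stability is lost as coalitions grow. Call a profile an \emph{$\alpha$-equilibrium} if no coalition can reduce its cost by a factor larger than $\alpha$. We ask for the least $\alpha$ that can always be achieved, assuming only that costs are nonnegative and nondecreasing.

We prove the following.
\begin{enumerate}
\item Every simple CCG with coalitions of size at most $s$ has an $\alpha$-equilibrium with $\alpha=(s/4)^{1/4}+O(s^{0.23})$, for any number of coalitions and resources (Theorem~\ref{thm:main}).
\item No factor below $(s/4)^{1/4}$ can be guaranteed, even with identical resources and only one coalition that is not a singleton (Example~\ref{ex:lower}). So both the exponent and the leading constant are optimal.
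\item For simple games we also find the joint dependence on $s$ and the number of resources, up to a factor arbitrarily close to $1$ and an additive term of order $\log^4 s$ (Theorem~\ref{thm:res}).
\item A simple CCG with $m$ coalitions has an $O(m^3)$-equilibrium. For any number of coalitions, the factor $O(\log^3 (2s))$ can be achieved in a simple CCG if each coalition's current cost is counted without its highest-paying member (Theorem~\ref{thm:few}).
\end{enumerate}
For comparison, an elementary argument shows that in games that are not simple the best factor is exactly $s$, already for two coalitions (Example~\ref{ex:general}).

Earlier existence results for large coalitions restrict the costs. Fotakis et al.\ \cite{FKS} obtain a potential for linear costs, and Hayrapetyan et al.\ \cite{HTW} obtain pure equilibria in simple games with convex costs. Simple CCGs are also a case of the integer-splittable games of Rosenthal \cite{RosInt}. In that language Tran-Thanh et al.\ \cite{TT} prove existence for singleton strategies and convex costs, and Harks et al.\ \cite{HKP} extend it to polymatroids under a regularity condition on marginal costs. For arbitrary nondecreasing costs, Rosenthal's potential immediately gives the factor $s$. We know of no better published bound for simple CCGs.

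The same threshold question has been studied in other congestion models. Weighted games with polynomial costs of degree $d$ have $d$-equilibria \cite{CF}. Christodoulou et al.\ \cite{CGGPW} show that $n$-player weighted games with nondecreasing costs have $n$-equilibria, and that this is tight up to a logarithmic factor. Their lower bound for polynomial costs, like our Example~\ref{ex:lower}, sets one heavy player against many light ones.

Those upper bounds come from approximate potentials. Ours comes from a fixed point of an auxiliary market. Convexifying a market and then applying the Shapley--Folkman lemma is due to Starr \cite{Starr}, and Liu et al.\ \cite{LOW} use this approach to obtain additive approximations in large aggregative games. An additive error is not enough here, because moving a few individuals can remove almost all of a coalition's cost. The new step is to hold some individuals in reserve and then place them so that a known part of every coalition's cost cannot be removed.

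Section~2 sets up the model. Section~3 gives the bounds in terms of coalition size, and Section~4 those in terms of the number of coalitions. The longer proofs are in the appendix.

\section{Model}

A congestion game has $N$ individuals, called \emph{sub-agents}, and a finite set $R$ of resources. Each sub-agent chooses a subset of $R$ from its own collection of allowed subsets. If $L$ sub-agents use resource $r$, each of them pays the price $P_r(L)$ for it. Throughout, the functions $P_r$ are nonnegative and nondecreasing, and $P_r(0)=0$. The game is \emph{simple} if the allowed subsets of every sub-agent are all the singletons of $R$.

A \emph{Coalitional Congestion Game} adds a partition of the sub-agents into coalitions $i=1,\dots,m$ of sizes $n_1,\dots,n_m$. Each coalition chooses the strategies of its members. Write $x_{i,r}$ for the number of members of $i$ that use $r$. The cost of coalition $i$ is
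\[
C_i(x)=\sum_{r\in R}x_{i,r}\,P_r\Big(\sum_j x_{j,r}\Big).
\]
In a simple CCG we identify a strategy of $i$ with a vector $x_i\in\mathbb Z_{\ge0}^R$ whose entries sum to $n_i$. We let $\pi_i(x)$ be the highest price paid by a member of $i$.

\begin{definition}
For $\alpha\ge1$, a pure profile $x$ is an \emph{$\alpha$-equilibrium} if $C_i(x)\le\alpha\,C_i(x_i',x_{-i})$ for every coalition $i$ and every strategy $x_i'$. Let $\alpha(s)$ be the least $\alpha$ such that every simple CCG with coalitions of size at most $s$ has an $\alpha$-equilibrium. Define $\alpha(s,\rho)$ in the same way for games with at most $\rho$ resources.
\end{definition}

In this notation, \cite{KS} shows that $\alpha(2)=1<\alpha(3)$. Our bounds use the quantity
\[
\kappa(s,\rho)=\max_{\tau\in\{1,\dots,\rho\}}\frac{s\tau}{s+\tau^2}\ \le\ \min\Big\{\rho,\frac{\sqrt s}{2}\Big\}.
\]

\section{CCG and Approximate Pure Nash Equilibria}

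All our upper bounds for simple games come from one proposition. In it, coalitions of similar size are grouped into classes. A free parameter $M$ trades off two losses, of order $M$ and $\kappa/M$.

\begin{proposition}\label{prop:key}
Let $0<\eps\le1/4$ and $M\ge1$. Consider a simple CCG with coalitions of size at most $s$ and at most $\rho$ resources. Suppose that the coalitions are partitioned into $K$ nonempty classes, and that sizes within a class differ by a factor of at most $1+\eps$. Put
\[
\kappa=\kappa(s,\rho),\qquad B=\frac{640K^2}{\eps^2},\qquad A=B+\sqrt{B\kappa/M}.
\]
Then there is a profile $x$ such that, for every coalition $i$ and every strategy $x_i'$,
\begin{align}
C_i(x)&\le\Big(\max\Big\{M,\ (1+17\eps)\frac{\kappa}{M}+\eps M\Big\}+\frac{19AK}{\eps}\Big)\,C_i(x_i',x_{-i}),\label{eq:P1}\\
C_i(x)-\pi_i(x)&\le\Big((1+17\eps)\frac{\kappa}{M}+\frac{19AK}{\eps}\Big)\,C_i(x_i',x_{-i}).\label{eq:P2}
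\end{align}
If $i$ is the only coalition in its class, then \eqref{eq:P2} holds without subtracting $\pi_i(x)$.
\end{proposition}

The idea is as follows. Each class gets a price $\lambda$ and a horizon $D$. Resources are filled until adding $\delta$ members to any one of them would leave a coalition of the class paying at least $\lambda\min\{\delta,D\}$ there. This does not yet give stability, since withdrawing one member from a resource may make its price collapse.

A resource on which a coalition pays much more than $\lambda$ has room for several more users at a price the coalition would accept. If that price exceeds $M$ times the current one, the current price is low, and a concavity argument bounds the total paid on such resources by about $\lambda D\kappa/M$. Otherwise we can fill some of that room, from a reserve, while raising the price by a factor of at most $M$. Each member placed in this way adds about $\lambda$ to a lower bound on the cost of \emph{every} strategy of every coalition in the class. Only a small share of the available room is needed, so it can be chosen to do little harm to the other classes. A fixed point determines the prices, horizons and reserves together.

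Balancing the two losses gives our main result.

\begin{theorem}\label{thm:main}
For simple CCGs with nonnegative nondecreasing costs,
\[
(s/4)^{1/4}\ \le\ \alpha(s)\ \le\ (s/4)^{1/4}+O(s^{0.23}).
\]
\end{theorem}

Why can the two losses not be avoided together? The next example, which proves the lower bound, shows the conflict.

\begin{example}\label{ex:lower}
Fix positive integers $s$ and $\tau$, and define $M$ by
\[
M^2=\frac{s}{s/\tau+\tau-1}.
\]
Suppose that $M>1$. There are $\tau$ identical resources with the following prices.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Number of users & at most $s$ & $s+1$ & at least $s+2$\\
\hline
Price & $0$ & $1$ & $M$\\
\hline
\end{tabular}
\end{center}
There are $\tau(s+1)$ sub-agents. One coalition has size $s$, and all the others are singletons.

If the loads are not all equal to $s+1$, then some resource has at least $s+2$ users and another has at most $s$. The first carries a singleton, which pays $M$ and would pay at most $1$ on the second.

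If all loads equal $s+1$, the large coalition pays $s$. On some resource it has at most $s/\tau$ members. Let it move to this resource one member from each other resource that it uses. Those resources become free, and its cost falls to at most $M(s/\tau+\tau-1)=s/M$.

Hence there is no $\alpha$-equilibrium for any $\alpha<M$. For $\tau=\lceil\sqrt s\,\rceil$ we have $M^2\ge\sqrt s/2$. For each fixed $\alpha<M$ the conclusion survives a small perturbation of the prices, so they may be taken positive and strictly increasing.
\end{example}

The example uses about $\sqrt s$ resources. With fewer resources the same family remains essentially the worst case.

\begin{theorem}\label{thm:res}
For every $\eta>0$ there is a constant $c_\eta$ such that, for all $s\ge2$ and $\rho\ge1$,
\[
\sqrt{\kappa(s,\rho)}\ \le\ \alpha(s,\rho)\ \le\ (1+\eta)\sqrt{\kappa(s,\rho)}+c_\eta\log^4 s.
\]
In particular, $\alpha(s,\rho)=(1+o(1))\sqrt\rho$ when $\rho/\log^8s\to\infty$ and $\rho/\sqrt s\to0$.
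\end{theorem}

These upper bounds are asymptotic. The constants in their error terms are large, and we do not determine $\alpha(s)$ for small $s\ge3$.

What happens when the game is not simple? The factor $s$ can always be achieved. Let $x$ minimize Rosenthal's potential $\sum_r\sum_{j\le L_r}P_r(j)$, where $L_r$ is the load of $r$. Fix the strategies of all coalitions but $i$, and let $\ell_r$ be their load on $r$. Up to a constant, the potential is then $\sum_r\sum_{j=1}^{x_{i,r}}P_r(\ell_r+j)$. For every strategy of $i$ this sum lies between $C_i/s$ and $C_i$, so $x$ is an $s$-equilibrium. No smaller factor is possible.

\begin{example}\label{ex:general}
Four resources form a $2\times2$ array. Each has price $0$ up to load $s$, and price $1$ beyond. There are two coalitions of size $s$. In the first, one member chooses a row, and the other $s-1$ must use both diagonal resources. In the second, one member chooses a column, and the other $s-1$ must use both off-diagonal resources. Only the resource in the chosen row and column has a positive price, so the costs are:
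\begin{center}
\begin{tabular}{|c|c|c|}
\hline
 & Column 1 & Column 2\\
\hline
Row 1 & $s,\ 1$ & $1,\ s$\\
\hline
Row 2 & $1,\ s$ & $s,\ 1$\\
\hline
\end{tabular}
\end{center}
In every profile one of the coalitions can reduce its cost from $s$ to $1$.
\end{example}

\section{CCG and the Number of Coalitions}

Example~\ref{ex:general} needs only two coalitions. Example~\ref{ex:lower} needs many, and it relies on coalitions whose whole cost is paid by one member. Both features matter.

\begin{theorem}\label{thm:few}
There is an absolute constant $c$ such that the following hold for every simple CCG with nonnegative nondecreasing costs.
\begin{enumerate}
\item[(a)] If there are $m$ coalitions, there is a $cm^3$-equilibrium.
\item[(b)] If $\sigma=\max_i n_i/\min_i n_i$, there is a profile $x$ with
\[
C_i(x)-\pi_i(x)\le c\log^3(2\sigma)\;C_i(x_i',x_{-i})\qquad\text{for all $i$ and $x_i'$.}
\]
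\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:key} with $\eps=1/4$ and $M=\max\{1,\kappa\}$. Then $\kappa/M\le1$ and $A\le2B$, so the factor in \eqref{eq:P2} is $O(K^3)$. For (a), put each coalition in a class of its own. For (b), group the sizes by powers of $5/4$, which gives $K=O(\log(2\sigma))$.
\end{proof}

Part (b) is modeled on the ``up to one item'' guarantees of fair division \cite{Bud}. In part (a), polynomial growth is necessary. With $\tau=\lceil\sqrt s\,\rceil$, Example~\ref{ex:lower} has $m=O(s^{3/2})$ coalitions and so requires a factor $\Omega(m^{1/6})$. We do not know the right exponent of $m$.

\appendix
\section{Appendix -- Omitted Proofs}

We use three standard results.
\begin{itemize}
\item \emph{Kakutani's theorem} \cite{Kak}. A correspondence from a nonempty compact convex subset of $\mathbb R^d$ to itself, with a closed graph and nonempty convex values, has a fixed point.
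\item \emph{The Shapley--Folkman lemma} \cite{Starr}. Given finitely many nonempty sets $S_r\subseteq\mathbb R^d$, every point of $\sum_r\conv S_r$ can be written as $\sum_r a_r$, where $a_r\in\conv S_r$ for all $r$, and $a_r\in S_r$ for all but at most $d$ indices.
\item \emph{Laminar rounding} (see \cite[Theorem 1]{BCKM}). A family of sets is laminar if any two of its members are nested or disjoint. Given a real vector and two laminar families of sets of coordinates, there is an integer vector in which every coordinate, and the sum over every set of either family, is the floor or the ceiling of its original value.
\end{itemize}

Fix the data of Proposition~\ref{prop:key}. We may assume that each $P_r$ is defined on all positive integers and is positive, strictly increasing and unbounded there. Indeed, replace $P_r(L)$ by $P_r(\min\{L,N\})+\zeta L$ and let $\zeta\downarrow0$. One of the finitely many profiles satisfies the conclusion along a sequence $\zeta\to0$, and hence in the limit.

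Let $N_k$ be the number of sub-agents in class $k$. For a coalition $i$ in this class put $w_i=n_i/N_k$, and let $\omega_k$ be the least of these numbers. Thus
\[
\omega_k\le w_i\le(1+\eps)\omega_k,\qquad \omega_k\le1,\qquad \omega_kN_k\le s.
\]
We first decide how many sub-agents each class has on each resource. They are divided among the coalitions only at the end.

\subsection*{An auxiliary market}

Suppose that each class $k$ has a price $\lambda_k>0$ and a horizon $D_k\ge1$, both real. For integers $q\ge0$ and $L\ge1$ define
\[
\mu_{k,r}(q,L)=\min_{\delta\in\{1,\dots,N\}}\frac{(q+\delta)\,P_r(L-1+\delta)}{\min\{\delta,D_k\}}.
\]
The truncation at $D_k$ is in the spirit of knapsack-cover inequalities \cite{CFLP}. Put $\mu_{k,r}(q,0)=0$ and interpolate linearly in $L$. The resulting function is nondecreasing in $q$, strictly increasing in $L$, and continuous in $(L,D_k)$. It is unbounded in $L$, because $\mu_{k,r}(q,L)\ge P_r(L)$ at integers.

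For $j\ge1$, the \emph{$j$-th bid} of class $k$ for $r$ is the unique number $b_{k,r}(j)>0$ with
\[
\mu_{k,r}\big(\fl{\omega_k(j-1)},\,b_{k,r}(j)\big)=\lambda_k .
\]
Bids are nonincreasing in $j$ and continuous in $(\lambda_k,D_k)$. For $h\in\{0,\dots,N+1\}^K$ write $|h|=\sum_kh_k$. Let $\mathcal H_r$ be the set of vectors $h$ in this range that maximize
\[
W_r(h)=\sum_{k}\sum_{j=1}^{h_k}b_{k,r}(j)-\sum_{j=1}^{|h|}j.
\]

\begin{lemma}\label{lem:market}
Let $h\in\mathcal H_r$, $L=|h|$ and $\xi=\omega_kh_k$.
\begin{enumerate}
\item[(a)] If $h_k\le N$, then $(\fl\xi+\delta)P_r(L+\delta)\ge\lambda_k\min\{\delta,D_k\}$ for $\delta=1,\dots,N$.
\item[(b)] If $h_k\ge1$, there are integers $\delta\ge1$ and $q\ge\max\{0,\xi-2\}$ such that $\bar p=P_r(L-1+\delta)$ satisfies $(q+\delta)\bar p\le\lambda_k\min\{\delta,D_k\}$. Consequently,
\[
P_r(L)\le\bar p\le\lambda_k\qquad\text{and}\qquad\xi\bar p\le2\lambda_k\min\{\delta,D_k\}.
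\]
\item[(c)] Let $\bar h\in\conv\mathcal H_r$. If each coordinate of an integer vector $h'$, and also their sum, is the floor or the ceiling of the corresponding value for $\bar h$, then $h'\in\mathcal H_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Raising $h_k$ by one does not increase $W_r$, so $b_{k,r}(h_k+1)\le L+1$. Hence $\mu_{k,r}(\fl\xi,L+1)\ge\lambda_k$, which is the claim.

(b) Lowering $h_k$ by one does not increase $W_r$, so $b_{k,r}(h_k)\ge L$. Hence $\mu_{k,r}(q,L)\le\lambda_k$ for $q=\fl{\omega_k(h_k-1)}\ge\xi-2$. Take $\delta$ attaining the minimum. The consequences follow from $q+\delta\ge\delta$ and $\xi\le q+2\le2(q+\delta)$.

(c) Consider two lists. The first consists of $L$ and the bids $b_{k,r}(h_k+1)$ with $h_k\le N$. The second consists of $L+1$ and the bids $b_{k,r}(h_k)$ with $h_k\ge1$. No entry of the first exceeds an entry of the second. This follows from the two inequalities on bids just proved, from monotonicity of the bids, and from the fact that moving a unit between two classes does not increase $W_r$. Choose a number $b^*$ between the lists. For every $h'$,
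\[
W_r(h')=\sum_k\sum_{j=1}^{h'_k}\big(b_{k,r}(j)-b^*\big)+\sum_{j=1}^{|h'|}(b^*-j).
\]
These $K+1$ terms are concave functions of $h'_1,\dots,h'_K$ and $|h'|$ respectively, and $h$ maximizes each of them. So $h'\in\mathcal H_r$ if and only if each of $h'_1,\dots,h'_K,|h'|$ lies in a certain interval with integer endpoints. Averaging and then rounding preserves these conditions.
\end{proof}

\subsection*{Prices, horizons and reserves}

For $h\in\mathcal H_r$ define
\[
\xi_{k,r}=\omega_kh_k,\qquad z_{k,r}=\frac{\xi_{k,r}P_r(|h|)}{\lambda_k},\qquad t_{k,r}=\min\{\eps^2z_{k,r},1\}.
\]
Roughly, a coalition of class $k$ will have $\xi_{k,r}$ members on $r$ and pay $\lambda_kz_{k,r}$ for them. By Lemma~\ref{lem:market}(b),
\begin{equation}\label{eq:z}
0\le z_{k,r}\le\min\{\xi_{k,r},\,2D_k\}.
\end{equation}
Define also
\[
G(D)=AD+(1+\eps)\frac{D\min\{D,\kappa\}}{M}.
\]
This is a continuous increasing bijection of $[0,\infty)$, and $G(D)\ge D$.

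\begin{lemma}\label{lem:base}
There are prices $\lambda_k>0$, horizons $D_k\ge1$ and vectors $(h_{k,r})_k\in\mathcal H_r$ with the following properties. Put $e_k=N_k-\sum_rh_{k,r}$, $Z_k=\sum_rz_{k,r}$ and $T_k=\sum_rt_{k,r}$. Then for every class $k$:
\begin{enumerate}
\item[(a)] $e_k\ge0$ and $D_k-6K-2\le e_k+T_k\le D_k$;
\item[(b)] $Z_k\le G(D_k)+6KD_k$;
\item[(c)] if $e_k>0$, then $Z_k\ge G(D_k)-6KD_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q=|R|(N+1)$, and choose
\[
0<\lambda^-<\min_rP_r(1),\qquad \lambda^+>(N+1)\max_rP_r\big(K(N+1)+1\big).
\]
Consider the box of all points $(\lambda_k,D_k,Y_k^*,Z_k^*,T_k^*)_{k\le K}$ with
\[
\lambda_k\in[\lambda^-,\lambda^+],\qquad D_k\in[1,3K+1+Q],\qquad Y_k^*,Z_k^*,T_k^*\in[0,Q].
\]
At such a point put $E_k=\max\{0,\ G^{-1}(Z_k^*)-3K-1-T_k^*\}$. Let $S_r\subseteq\mathbb R^{3K}$ be the set of vectors $(h_k,z_{k,r},t_{k,r})_k$ with $h\in\mathcal H_r$. Define a correspondence as follows.
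\begin{itemize}
\item The new $\lambda_k$ is the point of $[\lambda^-,\lambda^+]$ nearest to $\lambda_k+N_k-Y_k^*-E_k$.
\item The new $D_k$ is $3K+1+T_k^*+E_k=\max\{3K+1+T_k^*,\ G^{-1}(Z_k^*)\}$.
\item The new $(Y_k^*,Z_k^*,T_k^*)_k$ is any point of $\sum_r\conv S_r$.
\end{itemize}
By \eqref{eq:z} and $G^{-1}(Z)\le Z$, the box is mapped into itself. The values are nonempty and convex. The graph is closed, because $\mathcal H_r$ is the set of maximizers, over a fixed finite set, of a function that is continuous in the parameters. Take a fixed point.

If $\lambda_k=\lambda^-$, then Lemma~\ref{lem:market}(b) forces $h_k=0$ throughout every $\mathcal H_r$. Then $Y_k^*=Z_k^*=E_k=0$, and the new $\lambda_k$ exceeds $\lambda^-$. If $\lambda_k=\lambda^+$, then Lemma~\ref{lem:market}(a) with $\delta=1$ forces $h_k=N+1$ throughout every $\mathcal H_r$. Then $Y_k^*>N_k$, and the new $\lambda_k$ is below $\lambda^+$. So $\lambda_k$ is interior, and
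\begin{equation}\label{eq:fixed}
Y_k^*+E_k=N_k,\qquad E_k+T_k^*=D_k-3K-1,\qquad Z_k^*\le G(D_k),
\end{equation}
with equality in the last relation if $E_k>0$.

By the Shapley--Folkman lemma, $(Y_k^*,Z_k^*,T_k^*)_k$ is a sum of points of the sets $\conv S_r$, all but at most $3K$ of which lie in $S_r$. Let $(\bar h_{k,r})$ be the matrix of their $h$-coordinates. By laminar rounding, round its entries, row sums and column sums, and call the result $(h_{k,r})$. Each column lies in $\mathcal H_r$ by Lemma~\ref{lem:market}(c).

Integer entries do not change in the rounding. So the contributions to $Z_k^*$ and $T_k^*$ change on at most $3K$ resources, and \eqref{eq:z} gives
\[
|Z_k-Z_k^*|\le6KD_k,\qquad|T_k-T_k^*|\le3K.
\]
Also $e_k$ is the floor or the ceiling of $E_k\ge0$. In particular, $e_k>0$ implies $E_k>0$. All three claims now follow from \eqref{eq:fixed}.
\end{proof}

From now on these data are fixed. Write $L_r=\sum_kh_{k,r}$ and $p_r=P_r(L_r)$. The integer $e_k$ is the \emph{reserve} of class $k$. Since $e_k\ge0$, we have $h_{k,r}\le N$ and $\sum_r\xi_{k,r}\le s$.

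\subsection*{Placing the reserves}

\begin{lemma}\label{lem:reserve}
There are integers $o_{k,r}\ge0$ with $\sum_ro_{k,r}=e_k$ and the following properties. Put $L'_r=L_r+\sum_ko_{k,r}$, $p'_r=P_r(L'_r)$ and $R^+=\{r:L'_r>L_r\}$. Then for all $k$ and $r$:
\begin{enumerate}
\item[(a)] $o_{k,r}\le\eps\fl{\xi_{k,r}}$;
\item[(b)] $p'_r\le Mp_r$;
\item[(c)] $\sum_{r\in R^+}\xi_{k,r}\,p'_r\le\lambda_kD_kA/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $r$ \emph{heavy} for $k$ if $z_{k,r}\ge\eps^{-2}$, and \emph{light} otherwise. For a heavy resource fix $\delta,q,\bar p$ as in Lemma~\ref{lem:market}(b), and put $\nu_{k,r}=\bar p/p_r\ge1$. That lemma gives
\begin{equation}\label{eq:nuz}
\nu_{k,r}z_{k,r}\le\min\{\xi_{k,r},\,2\delta,\,2D_k\}.
\end{equation}
Call a heavy resource \emph{flat} for $k$ if $\nu_{k,r}\le M$, and \emph{steep} otherwise.

\medskip\noindent\emph{Step 1: a class with a positive reserve pays much on flat resources.}
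Fix $k$ with $e_k>0$, and drop the index $k$. A light resource has $z_r=\eps^{-2}t_r$. So light resources contribute at most $\eps^{-2}T\le\eps^{-2}D$ to $Z$.

A steep resource has $\xi_r\ge z_r\ge\eps^{-2}$, so $q+D\ge\xi_r+D-2\ge(1-2\eps^2)(\xi_r+D)$. Hence
\[
z_r\le\frac{\xi_r\bar p}{M\lambda}
\le\frac{\xi_r}{M}\cdot\frac{\min\{\delta,D\}}{q+\delta}
\le\frac{\xi_r}{M}\cdot\frac{D}{q+D}
\le\frac{1+\eps}{M}\cdot\frac{\xi_rD}{\xi_r+D}.
\]
Suppose that there are $\tau\ge1$ steep resources. Each has $t_r=1$, so $\tau\le T\le D$. Also $\tau\le\rho$. The function $\xi\mapsto\xi/(\xi+D)$ is increasing and concave, and $\sum_r\xi_r\le s$. Therefore
\[
\sum_{r\text{ steep}}\frac{\xi_r}{\xi_r+D}\le\frac{s\tau}{s+D\tau}\le\frac{s\tau}{s+\tau^2}\le\min\{D,\kappa\}.
\]
Thus steep resources contribute at most $G(D)-AD$ to $Z$. By Lemma~\ref{lem:base}(c),
\begin{equation}\label{eq:flat}
\sum_{r\text{ flat}}z_r\ge(A-6K-\eps^{-2})D\ge AD/2.
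\end{equation}

\medskip\noindent\emph{Step 2: choosing resources that matter little to the other classes.}
For all classes put $y_{k,r}=z_{k,r}/D_k$, and let $g_r=\sum_ky_{k,r}$ and $F=\kappa/M$. Lemma~\ref{lem:base}(b) gives $\sum_rg_r\le2K(A+F)$. Let $\theta=8K(A+F)/A$. Since $A^2\ge BA$ and $A^2\ge BF$, we have $A+F\le2A^2/B$, and so
\begin{equation}\label{eq:theta}
5K\theta/\eps\le A/8.
\end{equation}
Call $r$ \emph{good} for $k$ if it is flat for $k$ and $g_r\le\theta y_{k,r}$. The sum of $y_{k,r}$ over the resources with $g_r>\theta y_{k,r}$ is at most $2K(A+F)/\theta=A/4$. If $e_k>0$, then by \eqref{eq:flat} the sum of $y_{k,r}$ over the good resources is at least $A/4$.

Take the classes with $e_k>0$ one at a time. We choose pairwise disjoint sets $R_k$, each consisting of resources that are good for $k$, such that
\begin{equation}\label{eq:choice}
\frac4\eps\le\sum_{r\in R_k}\nu_{k,r}y_{k,r}\le\frac5\eps,
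\qquad\text{and therefore}\qquad
\sum_{r\in R_k}\nu_{k,r}g_r\le\frac{5\theta}{\eps}.
\end{equation}
To see that this is possible, consider the turn of class $k$. By \eqref{eq:theta} and \eqref{eq:choice}, the sum of $g_r$ over the resources already chosen is at most $A/8$. The same then holds for the sum of $y_{k,r}$. So the good resources that remain have total $y_{k,r}$ at least $A/8\ge4/\eps$. Add them to $R_k$ until the first sum in \eqref{eq:choice} reaches $4/\eps$. By \eqref{eq:nuz} each term is at most $2\le1/\eps$, so the upper bound holds too.

\medskip\noindent\emph{Step 3: filling them.}
For $r\in R_k$ let $u_r=\fl{\eps\nu_{k,r}z_{k,r}/2}$. As $r$ is heavy, the number being rounded is at least $1$, so $u_r\ge\eps\nu_{k,r}z_{k,r}/4$. By \eqref{eq:choice} and Lemma~\ref{lem:base}(a),
\[
\sum_{r\in R_k}u_r\ge D_k\ge e_k.
\]
Choose integers $0\le o_{k,r}\le u_r$ for $r\in R_k$ with sum $e_k$. Set all other $o_{k,r}$ to $0$.

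By \eqref{eq:nuz}, $u_r\le\eps\xi_{k,r}/2\le\eps\fl{\xi_{k,r}}$, which proves (a). Also $u_r\le\eps\delta<\delta$. Since the sets $R_k$ are disjoint, for $r\in R_k$ we get $L'_r\le L_r-1+\delta$, and so $p'_r\le\nu_{k,r}p_r\le Mp_r$. This proves (b). Finally, for any class $j$,
\[
\sum_{r\in R^+}\frac{\xi_{j,r}p'_r}{\lambda_jD_j}
\le\sum_k\sum_{r\in R_k}\nu_{k,r}y_{j,r}
\le\sum_k\sum_{r\in R_k}\nu_{k,r}g_r\le\frac A8
\]
by \eqref{eq:choice} and \eqref{eq:theta}. This proves (c).
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:key}}

\noindent\emph{The profile.}
Fix a class $k$ and let
\[
U=\{r:0<\xi_{k,r}<1\},\qquad V=\{r:\xi_{k,r}\ge1\}.
\]
List each of these sets in order of nonincreasing $p'_r$. For each coalition $i$ of the class put $v_{i,r}=w_i(h_{k,r}+o_{k,r})$. This matrix has integer row sums $n_i$ and integer column sums $h_{k,r}+o_{k,r}$.

Apply laminar rounding. One family consists of the columns. The other consists of the rows and, within each row, the initial segments of the two lists. Let $(x_{i,r})$ be the result. Doing this for every class gives a profile $x$ with loads $L'_r$.

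Fix a coalition $i$ of class $k$, and drop the indices $i$ and $k$ where no confusion can arise. By Lemma~\ref{lem:reserve}(a),
\begin{equation}\label{eq:share}
\xi_r\le v_r\le(1+\eps)^2\xi_r,\qquad x_r\ge\fl{\xi_r},\qquad o_r\le\eps x_r.
\end{equation}
In particular $x_r=0$ outside $U\cup V$. For $J\in\{U,V\}$ and any nonnegative nondecreasing function $f$ we have
\begin{equation}\label{eq:abel}
-\max_{r\in J}f(p'_r)\ \le\ \sum_{r\in J}(x_r-v_r)f(p'_r)\ \le\ \max_{r\in J:\,x_r>0}f(p'_r),
\end{equation}
where an empty maximum is $0$. Indeed, the partial sums of $x_r-v_r$ along the list lie in $(-1,1)$, and they are nonpositive before the first $r$ with $x_r>0$. Summation by parts gives both bounds.

\medskip\noindent\emph{An upper bound on the current cost.}
Let $\pi^U$ and $\pi^V$ be the highest prices that $i$ pays in $U$ and in $V$, or $0$ if it has no member there. By Lemma~\ref{lem:market}(b), $p_r\le\lambda$ on $U\cup V$. So Lemma~\ref{lem:reserve}(b) gives
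\begin{equation}\label{eq:pi}
\pi^U\le M\lambda.
\end{equation}
For $r\in V$, either $p'_r=p_r\le\lambda$, or $r\in R^+$ and $p'_r\le\xi_rp'_r$. Hence $\pi^V\le\lambda DA/8$ by Lemma~\ref{lem:reserve}(c). The same lemma gives $\sum_r\xi_rp'_r\le\lambda(Z+AD/8)$. Using \eqref{eq:abel} with $f(p)=p$, then \eqref{eq:share} and Lemma~\ref{lem:base}(b), we get
\begin{align}
C_i(x)-\pi^U&\le\sum_rv_rp'_r+\pi^V\notag\\
&\le\lambda\Big[(1+\eps)^2\Big(G(D)+6KD+\frac{AD}8\Big)+\frac{AD}8\Big]\notag\\
&\le\lambda D\Big[(1+\eps)^3\frac{\min\{D,\kappa\}}{M}+2A\Big].\label{eq:upper}
\end{align}
The last step uses $\eps\le1/4$ and $A\ge640K$.

\medskip\noindent\emph{A lower bound on the cost of any deviation.}
Let $x_i'\ne x_i$ and $C'=C_i(x_i',x_{-i})$. We claim that
\begin{equation}\label{eq:lower}
C'\ge\lambda\max\{1,\ (1-2\eps)(D-9K)\}.
\end{equation}
Some resource has $x'_r\ge x_r+1$. There the coalition pays at least $(\fl{\xi_r}+1)P_r(L_r+1)$, which is at least $\lambda$ by Lemma~\ref{lem:market}(a). This proves the first bound.

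For the second, put $\ell_r=L'_r-o_r\ge L_r$ and $j_r=x'_r-x_r+o_r$. Then $\sum_rj_r=e$. After the deviation the load of $r$ is $\ell_r+j_r\le N$, and the coalition pays $\gamma_r=x'_rP_r(\ell_r+j_r)$ there. If $j_r\ge0$, then $x'_r\ge(1-\eps)(x_r+j_r)$ by \eqref{eq:share}. Together with Lemma~\ref{lem:market}(a) this gives
\begin{equation}\label{eq:gamma}
\gamma_r\ge(1-\eps)\max\big\{x_rP_r(\ell_r),\ \lambda\min\{j_r,D\}\big\}\qquad\text{whenever }j_r\ge0.
\end{equation}
If some $j_r$ exceeds $D$, then $C'\ge(1-\eps)\lambda D$ and \eqref{eq:lower} holds. Otherwise define
\[
a_r=\min\{2\eps^2x_rP_r(\ell_r)/\lambda,\ 1\}.
\]
For every $r$ we have $\gamma_r\ge(1-2\eps)\lambda(j_r+a_r)$. When $j_r\le-1$, the right side is nonpositive. When $j_r\ge0$, this follows from \eqref{eq:gamma} and $(1-\eps)/(1+2\eps^2)\ge1-2\eps$. Summing over $r$,
\begin{equation}\label{eq:sum}
C'\ge(1-2\eps)\lambda\Big(e+\sum_ra_r\Big).
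\end{equation}

It remains to compare $\sum_ra_r$ with $T$. For $r\in V$ we have $x_r\ge\fl{\xi_r}\ge\xi_r/2$, so $a_r\ge t_r$. For $r\in U$ we have $o_r=0$ and $v_r<2$, so $P_r(\ell_r)=p'_r$ and $x_r\le2$. Hence $a_r\ge x_rf(p'_r)$, where $f(p)=\eps^2\min\{p/\lambda,1\}$. Moreover $v_rf(p'_r)\ge t_r$, because $v_r\ge\xi_r$ and $p_r\le\min\{p'_r,\lambda\}$. By \eqref{eq:abel}, $\sum_{r\in U}a_r\ge\sum_{r\in U}t_r-1$. Outside $U\cup V$ we have $t_r=0$. So Lemma~\ref{lem:base}(a) gives
\[
e+\sum_ra_r\ge e+T-1\ge D-6K-3\ge D-9K.
\]
With \eqref{eq:sum}, this proves \eqref{eq:lower}.

\medskip\noindent\emph{Comparing the two bounds.}

\emph{Case 1: $D\le9K/\eps$.} We use $C'\ge\lambda$. By \eqref{eq:upper} and \eqref{eq:pi},
\[
\frac{C_i(x)-\pi^U}{C'}\le2D^2+2AD\le\frac{19AK}{\eps},\qquad\frac{\pi^U}{C'}\le M.
\]

\emph{Case 2: $D>9K/\eps$.} Now $C'\ge(1-2\eps)(1-\eps)\lambda D\ge\frac38\lambda D$. On $[0,1/4]$ we have
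\[
\frac{(1+\eps)^3}{(1-2\eps)(1-\eps)}\le1+17\eps,
\]
since the left side is convex and the inequality holds at both endpoints. Hence
\[
\frac{C_i(x)-\pi^U}{C'}\le(1+17\eps)\frac\kappa M+6A,\qquad\frac{\pi^U}{C'}\le\frac{8M}{3D}\le\eps M.
\]

In either case, adding the two estimates gives \eqref{eq:P1}. The first estimate gives \eqref{eq:P2}, since $\pi^U\le\pi_i(x)$. If $i$ is alone in its class, then $\omega_k=1$ and every $\xi_r$ is an integer, so $U$ is empty and $\pi^U=0$. For $x_i'=x_i$ all the claims are trivial. \qed

\subsection*{Proof of Theorems~\ref{thm:main} and \ref{thm:res}}

In Example~\ref{ex:lower} we have $M^2\ge s\tau/(s+\tau^2)$ for every $\tau$, and $M^2\ge\sqrt s/2$ for $\tau=\lceil\sqrt s\,\rceil$. This gives both lower bounds. (If $M\le1$ there is nothing to prove, as $\alpha\ge1$.)

For the upper bounds, fix $0<\eps\le1/4$. Group the coalitions according to the interval $[(1+\eps)^j,(1+\eps)^{j+1})$ that contains their size. There are at most $\bar K=1+2\eps^{-1}\ln s$ nonempty classes. Apply \eqref{eq:P1} with $M=\max\{1,\sqrt\kappa\}$. Since $\kappa/M\le\sqrt\kappa\le M$, we get
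\begin{equation}\label{eq:final}
\alpha(s,\rho)\le(1+18\eps)\sqrt\kappa+O\big((\bar K/\eps)^2\kappa^{1/4}+(\bar K/\eps)^3\big),
\end{equation}
with an absolute implied constant.

For Theorem~\ref{thm:main}, use $\kappa\le\sqrt s/2$, which holds for every $\rho$, and take $\eps=\min\{1/4,s^{-0.02}\}$. Then $\bar K/\eps=O(s^{0.04}\log(2s))$, and \eqref{eq:final} gives
\[
\alpha(s)\le(s/4)^{1/4}+O\big(s^{0.23}+s^{0.205}\log^2(2s)+s^{0.12}\log^3(2s)\big)=(s/4)^{1/4}+O(s^{0.23}).
\]

For Theorem~\ref{thm:res}, take $\eps=\min\{1/4,\eta/36\}$. The first term of \eqref{eq:final} is at most $(1+\eta/2)\sqrt\kappa$. The rest is at most $c(\kappa^{1/4}\log^2s+\log^3s)$, where $c$ depends only on $\eta$. The upper bound now follows from
\[
c\,\kappa^{1/4}\log^2s\le\frac\eta2\sqrt\kappa+\frac{c^2}{2\eta}\log^4s.
\]
The last assertion of the theorem holds because $\kappa(s,\rho)=(1+o(1))\rho$ when $\rho/\sqrt s\to0$. \qed

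\end{document}
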